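# Convex Order and Finite-Innovation Dynamic Programming for a Linear-Gaussian Dual Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted linear-Gaussian dual control problem for which Wang, Li, and Hjalmarsson developed a dynamic programming (DP) theory after replacing the Gaussian innovation by a countably supported one with the same mean and variance. We extend their theory to all centered innovation laws of variance at most one, including the Gaussian, and quantify the effect of the replacement. For the quantitative results we assume that, as functions of the posterior mean, the reference control has a bounded Lipschitz derivative and the belief penalty is semiconcave. An explicit $N$-point law then gives the Gaussian optimal cost, and a stationary policy for the Gaussian problem, with per-stage error $O(N^{-2})$, uniformly in the discount factor and the dimension. This order is optimal. On a normalized class of problems with affine reference controls, and along laws whose variances tend to one, the worst-case policy loss vanishes if and only if the laws are eventually below the Gaussian in convex order. Every non-Gaussian law that matches both moments therefore has a worst-case loss above an absolute constant. The worst case here includes high dimensions and discount factors near one. For one moment-matched family we determine the growth of this loss with the horizon up to a logarithm.

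## 1 Introduction

In dual control, an input is chosen both for its immediate cost and for what it reveals about the system. A standard test case is the regression model
$$y_k=u_k'\theta+e_k, \tag{1}$$
with unknown parameter $\theta\in\Re^n$, a Gaussian prior, and Gaussian noise. The posterior mean and covariance form a belief state $x_k=(m_k,P_k)$, which is driven by a scalar standard Gaussian innovation.

The problem goes back to Prescott [Pre72], and Kiefer and Nyarko [KN89] treated compact input sets and bounded costs. Recently, Wang, Li, and Hjalmarsson [WLH26] allowed unbounded inputs and quadratically growing costs. They observed that the weight
$$v(x)=1+\|m\|^2+\operatorname{tr}(P)$$
is preserved in expectation. From this they derived Bellman's equation, the existence of optimal stationary policies, and the convergence of value iteration (VI) and policy iteration (PI). Their results concern a surrogate in which the innovation has countable support, zero mean, and unit variance. They leave open how its optimal costs and policies relate to those of the Gaussian problem. The related paper [WJH26] keeps the Gaussian innovation, but studies a single Bellman step. We address this open question.

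The first difficulty is the order of accuracy. General perturbation theory bounds the loss by a distance between the models, typically a Wasserstein distance [BMNO24, ZSY24]. For Euler schemes, Javeed and Milz [JM26, Lemma 3.1] obtain a Wasserstein bound on optimal costs that is uniform in the number of stages. However, the Wasserstein distance from an $N$-point law to the Gaussian is at least of order $N^{-1}$. Order $N^{-2}$ is known for the integral of a single Lipschitz convex function [LMP19], and Gauss–Hermite quadrature is known to be suboptimal for integrands of finite smoothness [KSG22]. Such one-step estimates deteriorate when summed over a long horizon.

The second difficulty concerns policies. A surrogate may predict the optimal cost accurately while its policy makes a small mistake at every stage. In convex problems, conditional averages of the disturbance give one-sided bounds by Jensen's inequality [Kuh08, Yee18], and couplings can turn such bounds into decision rules [KPR08]. We use these ideas. We also show that the convex-order condition behind them is *necessary* for a uniform guarantee, which to our knowledge is new.

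Our contributions are as follows. Errors are measured per stage, that is, after multiplication by $1-\alpha$, where $\alpha$ is the discount factor.

- Under the assumptions of [WLH26], we extend its optimality and convergence results, with Borel policies, to every centered law of variance at most one. This step uses standard tools.
- Under an additional regularity condition in the posterior mean, satisfied by the quadratic model of [WLH26], we give an $N$-point law with cost error and policy loss $O(N^{-2})$, uniformly in $\alpha$ and $n$. One scalar problem shows that no $N$-point law in our class has a better order.
- On a normalized problem class with affine reference controls, we prove that every law not below the Gaussian in convex order has worst-case policy loss at least $1/34$, where the worst case ranges over all $n$ and $\alpha$. This covers every surrogate admitted in [WLH26].
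- On the same class, for $\alpha\ge1/2$, the Gauss–Hermite law has cost error of exact order $N^{-1}$. Another moment-matched law has cost error of order $N^{-2}$ and policy loss $O(N^{-2}+N^{-4}(1-\alpha)^{-1/2})$. The last bound is sharp up to a factor $\sqrt{\log N}$ until it reaches order one.

Section 2 formulates the problem, and Section 3 treats Bellman's equation. Section 4 states the main theorem and develops the upper bounds. Section 5 gives the lower bounds and completes the proof, and Section 6 concludes. Longer arguments are in the appendices.

## 2 Problem Formulation

### 2.1 Belief State Update and Innovation Laws

Let the noise in (1) be independent over time, with mean zero and variance $\sigma^2>0$. The state space is $X=\Re^n\times S_+^n$, where $S_+^n$ is the positive semidefinite cone. The Bayesian update is
$$x_{k+1}=f(x_k,u_k,w_k)=(m_k+a_kw_k,\;P_k-a_ka_k'),\qquad a_k=\frac{P_ku_k}{\sqrt{\sigma^2+u_k'P_ku_k}} .$$
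In the true model, $w_k$ has the standard Gaussian law $\gamma$. We write $\varphi$ for its density and $Z$ for a variable with this law.

More generally, we let $w_k$ have any law $\rho$ in the set $\mathcal D$ of laws with mean zero and variance at most one. Since $P_k\in S_+^n$, direct calculation gives
$$\sum_{k\ge0}\|a_k\|^2\le\operatorname{tr}(P_0)\ \text{ on every path},\qquad E\,v\big(f(x,u,w)\big)=v(x)-(1-\operatorname{Var}\rho)\|a\|^2. \tag{2}$$

We write $\rho\preceq\gamma$ (*convex order*) if $E F(w)\le E F(Z)$ for every convex $F$, where $w\sim\rho$. For $\rho\in\mathcal D$, this is equivalent to each of the following conditions [Str65; SS07, Section 3.A]:

- $E|w-t|\le E|Z-t|$ for all $t\in\Re$.
- The variables $w$ and $Z$ can be coupled so that $E\{Z\mid w\}=w$.

In such a coupling, $E(Z-w)^2=1-\operatorname{Var}\rho$. Hence the only unit-variance law in $\mathcal D$ with $\rho\preceq\gamma$ is $\gamma$ itself.

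### 2.2 Dynamic Programming Formulation

Controls lie in a nonempty set $U\subset\Re^n$. The stage cost is
$$g(x,u)=\big(u-\nu(x)\big)'R\big(u-\nu(x)\big)+\psi(x),$$
with $R$ positive definite and $\psi\ge0$. A control process is *admissible* for $\rho$ if, for some filtration $\{\mathcal F_k\}$, each $u_k$ is $\mathcal F_k$-measurable and each $w_k\sim\rho$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. For $\alpha\in(0,1)$, let $J_\rho^*(x_0)$ be the infimum of $E\sum_k\alpha^kg(x_k,u_k)$ over these processes.

A *policy* is a Borel map $\mu:X\to U$, applied at every stage, and $J_{\mu,\rho}$ is its cost. The policy is *$\rho$-optimal* if $J_{\mu,\rho}=J_\rho^*$ on all of $X$. It is *proper* if $g(x,\mu(x))/v(x)$ is bounded.

Our first assumption collects the hypotheses of [WLH26].

**Assumption 2.1.** The set $U$ is closed, $\nu$ is continuous, $\psi$ is lower semicontinuous, and $(\|\nu\|^2+\psi)/v$ is bounded.

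Taking a constant control shows that
$$c_g=\sup_{x\in X}\ \inf_{u\in U}\ g(x,u)/v(x)$$
is finite. For convergence rates we need regularity in $m$, but nothing further in $P$.

**Assumption 2.2.** There are constants $L_\nu,L_\psi,M\ge0$ such that, for every $P$, the function $\psi(m,P)-L_\psi\|m\|^2$ is concave in $m$, and $\bar\nu=R^{1/2}\nu(\cdot,P)$ is differentiable with
$$\|\bar\nu(m+h)-\bar\nu(m)\|^2\le L_\nu\|h\|^2,\qquad \|\bar\nu(m+h)-\bar\nu(m)-\nabla\bar\nu(m)'h\|\le M\|h\|^2 .$$

We set
$$L=L_\nu+L_\psi,\qquad \lambda(P)=L+2\sqrt{c_gL}+2M\sqrt{c_g\operatorname{tr}(P)} .$$

**Example 2.1.** The quadratic model of [WLH26] has $\nu(x)=Km+\nu_0$ and $\psi(x)=m'Hm+\operatorname{tr}(GP)$. It satisfies Assumption 2.2 with $M=0$ and $L=\|K'RK\|+\|H\|$, so $\lambda$ is constant.

## 3 Bellman's Equation for a General Innovation Law

Let $\|J\|_v=\sup_x|J(x)|/v(x)$, and let $\mathcal B_+$ consist of the nonnegative Borel functions of finite norm. Fix $\rho\in\mathcal D$. For $J\in\mathcal B_+$, define
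$$Q_J(x,u)=g(x,u)+\alpha EJ\big(f(x,u,w)\big),\quad (TJ)(x)=\inf_{u\in U}Q_J(x,u),\quad (T_\mu J)(x)=Q_J(x,\mu(x)).$$

**Proposition 3.1.** Let Assumption 2.1 hold.

(a) The function $J_\rho^*$ is lower semicontinuous, satisfies $(1-\alpha)J^*_\rho\le c_gv$, and is the only solution of $J=TJ$ in $\mathcal B_+$.

(b) A $\rho$-optimal policy exists. Every such policy $\mu$ is proper and satisfies $T_\mu J_\rho^*=J_\rho^*$.

(c) Let $J_0\in\mathcal B_+$ and $0\le\epsilon_k\to0$. Then $\|J_k-J_\rho^*\|_v\to0$ for each of the following iterations.

- VI: $J_{k+1}\in\mathcal B_+$ and $\|J_{k+1}-TJ_k\|_v\le\epsilon_k$.
- PI and optimistic PI: $T_{\mu^k}J_k\le TJ_k+\epsilon_kv$ and $J_{k+1}=T_{\mu^k}^{\ell_k}J_k$, where $1\le\ell_k\le\infty$ and $T_\mu^\infty J$ means $J_{\mu,\rho}$.

In the second iteration, all $\mu^k$ are proper and $\|J_{\mu^k,\rho}-J_\rho^*\|_v\to0$.

The proof, given in Appendix A, combines the contraction argument of [WLH26] with a measurable selection theorem. By part (b), $J_\gamma^*$ is the optimal cost of the original problem (1). For a countably supported law of unit variance, $J_\rho^*$ is the optimal cost studied in [WLH26].

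## 4 Approximation of the Gaussian Problem

### 4.1 Main Result

For $N\ge2$, let $Y$ be the point nearest to $Z$ among
$$t_i=\tan\Big(\frac{i\pi}{N+1}-\frac\pi2\Big),\qquad i=1,\dots,N. \tag{3}$$
Set $\bar Y=E\{Z\mid Y\}$ and $\varsigma_N^2=E\bar Y^2<1$. We consider three $N$-point laws:

- The *centroid law* $\rho_N$ is the law of $\bar Y$. It satisfies $\rho_N\preceq\gamma$.
- The *rescaled law* $\hat\rho_N$ is the law of $\bar Y/\varsigma_N$.
- The *Gauss–Hermite law* $\gamma_N$ matches the first $2N-1$ moments of $\gamma$.

The last two have unit variance. For $N=2$, both equal the law used in the numerical study of [WLH26].

Let $\mathcal C$ be the class of problems $(n,\sigma,U,R,\nu,\psi)$ satisfying Assumptions 2.1 and 2.2 with $M=0$, $L\le1$, and $c_g\le4$. On this class $\lambda\le5$. Every problem with $M=0$ belongs to $\mathcal C$ after $g$ is multiplied by a suitable positive constant. Define the worst-case *cost error* and *policy loss* by
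$$\mathcal E_\alpha(\rho)=\sup_{\mathcal C}\,(1-\alpha)\|J_\rho^*-J_\gamma^*\|_v,\qquad \mathcal L_\alpha(\rho)=\sup_{\mathcal C}\ \sup_{\mu\ \rho\text{-optimal}}(1-\alpha)\|J_{\mu,\gamma}-J_\gamma^*\|_v,$$
and set $\mathcal L(\rho)=\sup_\alpha\mathcal L_\alpha(\rho)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 4.1.** Let $N\ge2$.

(a) Under Assumptions 2.1 and 2.2, for every $\alpha\in(0,1)$, every $\rho_N$-optimal policy $\mu$, and every $x=(m,P)$,
$$|J_{\rho_N}^*(x)-J_\gamma^*(x)|+J_{\mu,\gamma}(x)-J_\gamma^*(x)\le\frac{C\lambda(P)}{N^2}\,\frac{v(x)}{1-\alpha}.$$

(b) For every $\rho\in\mathcal D$,
$$\mathcal L(\rho)\le15\sqrt{1-\operatorname{Var}\rho}\quad\text{if }\rho\preceq\gamma,\qquad\qquad \mathcal L(\rho)\ge\frac1{34}\quad\text{otherwise}.$$
The second case includes every unit-variance law other than $\gamma$.

(c) If $\rho\in\mathcal D$ has at most $N$ support points, then $\mathcal E_\alpha(\rho)$ and $\mathcal L_\alpha(\rho)$ are both at least $\alpha/(500N^2)$.

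(d) For $1/2\le\alpha<1$,
$$\frac c{N^2}\le\mathcal E_\alpha(\hat\rho_N)\le\frac C{N^2},\qquad \frac cN\le\mathcal E_\alpha(\gamma_N)\le\frac CN,$$
and
$$c\min\Big\{1,\ \frac1{N^2}+\frac1{N^4\sqrt{(1-\alpha)\log N}}\Big\}\le\mathcal L_\alpha(\hat\rho_N)\le C\Big(\frac1{N^2}+\frac1{N^4\sqrt{1-\alpha}}\Big).$$

The lower bounds on policy loss hold for every choice of surrogate-optimal policy, so they do not depend on how ties are broken. Assumptions 2.1 and 2.2 are in force for the rest of this section.

### 4.2 Couplings and Optimal Costs

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For an ordered pair $(\xi,\omega)$ with laws $\rho,\tilde\rho\in\mathcal D$, define its *bias* and *spread* by
$$b=\|E\{\omega\mid\xi\}-\xi\|_2,\qquad s=\begin{cases}\|\omega-\xi\|_2^2,&M=0,\\ \|\omega-\xi\|_4^2,&M>0.\end{cases}$$
Let $D(\rho,\tilde\rho)$ be the infimum of $b+s$ over such pairs. It need not be symmetric. The bias is the quantity minimized in barycentric weak transport [GRST17].

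The next lemma shows that a random displacement of $m$ increases costs to first order only through its mean.

**Lemma 1.** Let $F$ be $g(\cdot,P,u)$ or $(1-\alpha)J_\rho^*(\cdot,P)$. For every square-integrable random vector $h$,
$$EF(m+h)\le F(m)+2\sqrt{F(m)}\Big(\sqrt L\,\|Eh\|+M\,E\|h-Eh\|^2\Big)+L\,E\|h\|^2. \tag{4}$$

*Proof.* Put $r=R^{1/2}(u-\nu(m,P))$. Expanding $\bar\nu$ about $m+Eh$ gives
$$\|E\bar\nu(m+h)-\bar\nu(m)\|\le\sqrt{L_\nu}\|Eh\|+M\,E\|h-Eh\|^2 .$$
The expected increase of the control cost is therefore at most $2\|r\|$ times this bound, plus $L_\nu E\|h\|^2$.

By semiconcavity, there is a vector $p$ with $0\le\psi(m+z,P)\le\psi(m,P)+p'z+L_\psi\|z\|^2$ for all $z$. Minimizing the right side over $z$ shows that $\|p\|\le2\sqrt{L_\psi\psi(m,P)}$. Add the two estimates and use
$$\sqrt{L_\nu}\|r\|+\sqrt{L_\psi\psi}\le\sqrt{Lg}.$$
This proves (4) for $g$.

For the optimal cost, take an optimal control process from $(m,P)$, independent of $h$, and apply it from $(m+h,P)$. This shifts every $m_k$ by $h$ and leaves $P_k$ unchanged. Apply (4) to each stage cost, average with weights $(1-\alpha)\alpha^k$, and use the concavity of the square root. ∎

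**Proposition 4.2 (Comparison of Optimal Costs).** For $\rho,\tilde\rho\in\mathcal D$,
$$(1-\alpha)\big(J_{\tilde\rho}^*(x)-J_\rho^*(x)\big)\le\lambda(P)\,v(x)\,D(\rho,\tilde\rho).$$

*Proof.* Take independent copies $(\xi_k,\omega_k)$ of a pair with bias $b$ and spread $s$. Run a $\rho$-optimal policy from $x$ with innovations $\xi_k$. The resulting controls are also admissible for the system driven by $\omega_k$, using the filtration of the pairs. The two systems have the same covariances, and their means differ by
$$h_k=\sum_{i<k}a_i(\omega_i-\xi_i).$$

Let $\tau=\operatorname{tr}(P)$ and $\mathcal G=\sigma(\xi_0,\xi_1,\dots)$. Given $\mathcal G$, the mean and total variance of $h_k$ are
$$d_k=\sum_{i<k}a_i\big(E\{\omega_i\mid\xi_i\}-\xi_i\big),\qquad V_k=\sum_{i<k}\|a_i\|^2\operatorname{Var}(\omega_i\mid\xi_i).$$
Both $h_k$ and $d_k$ are martingales, so (2) gives $E\|h_k\|^2\le\tau s$ and $E\|d_k\|^2\le\tau b^2$. If $M>0$, the Cauchy–Schwarz inequality and the independence of $a_i$ and $\xi_i$ give
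$$EV_k^2\le\tau\sum_{i<k}E\|a_i\|^2\;E\big\{\operatorname{Var}(\omega_i\mid\xi_i)^2\big\}\le\tau^2s^2 .$$

Apply Lemma 1 to each stage cost, conditionally on $\mathcal G$, and average with weights $(1-\alpha)\alpha^k$. With $A=(1-\alpha)J_\rho^*(x)$, the Cauchy–Schwarz inequality yields
$$(1-\alpha)J_{\tilde\rho}^*(x)\le A+2\sqrt A\big(\sqrt{L\tau}\,b+M\tau s\big)+L\tau s .$$
The result follows from $A\le c_gv(x)$ and $\tau\le v(x)$. ∎

### 4.3 Surrogate Policies in the Gaussian Model

We now apply a surrogate-optimal policy to the true posterior. In the resulting bound, the horizon multiplies only the bias.

**Proposition 4.3 (Policy Loss).** Let $\mu$ be $\rho$-optimal. If a pair $(\xi,Z)$ with laws $\rho,\gamma$ has bias $b$ and spread $s$, then
$$(1-\alpha)\big(J_{\mu,\gamma}(x)-J_\gamma^*(x)\big)\le\lambda(P)\,v(x)\Big(\frac b{\sqrt{1-\alpha}}+s+D(\gamma,\rho)\Big).$$

*Proof.* Let $j=(1-\alpha)J_\rho^*$ and
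$$\Gamma(x)=Ej\big(f(x,\mu(x),Z)\big)-Ej\big(f(x,\mu(x),\xi)\big).$$
Let $\{x_k\}$ be the Gaussian trajectory of $\mu$ from $x$. Since $0\le j\le c_gv$, the equation $T_\mu J_\rho^*=J_\rho^*$ telescopes to
$$(1-\alpha)J_{\mu,\gamma}(x)-j(x)=\sum_{k\ge0}\alpha^{k+1}E\,\Gamma(x_k). \tag{5}$$
Write $v_k=v(x_k)$. Applying Lemma 1 conditionally on $\xi$, and then the Cauchy–Schwarz inequality, gives
$$\Gamma(x_k)\le2\sqrt{c_gv_k}\big(\sqrt L\,b\,\|a_k\|+Ms\,\|a_k\|^2\big)+Ls\,\|a_k\|^2 .$$

Under $\gamma$, the sequence $v_k$ is a martingale. Hence, with $\tau=\operatorname{tr}(P)$,
$$E\sum_{k<K}v_k\|a_k\|^2=E\Big\{v_K\sum_{k<K}\|a_k\|^2\Big\}\le\tau v(x).$$
Two further applications of the Cauchy–Schwarz inequality give
$$\sum_kE\big\{\sqrt{v_k}\|a_k\|^2\big\}\le\tau\sqrt{v(x)},\qquad \sum_k\alpha^{k+1}E\big\{\sqrt{v_k}\|a_k\|\big\}\le\sqrt{\frac{\tau v(x)}{1-\alpha}} .$$
Thus (5) is at most $\lambda(P)v(x)\big(b/\sqrt{1-\alpha}+s\big)$. Proposition 4.2 bounds the remaining term $j-(1-\alpha)J_\gamma^*$. ∎

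### 4.4 Finite-Support Laws

**Proposition 4.4 (Second-Order Couplings).** The pair $(\bar Y,Z)$ has zero bias and spread at most $CN^{-2}$. Moreover,
$$D(\gamma,\rho)+D(\rho,\gamma)\le\begin{cases}CN^{-2},&\rho\in\{\rho_N,\hat\rho_N\},\\ CN^{-1},&\rho=\gamma_N.\end{cases}$$

The proof is in Appendix B. Both bias and spread are of the order of the squared node spacing. Near the origin, this spacing is of order $N^{-1}$ for (3) and of order $N^{-1/2}$ for the Gauss–Hermite nodes.

For $\hat\rho_N$, Proposition 4.3 gives a loss of order $N^{-2}(1-\alpha)^{-1/2}$. This can be improved.

**Proposition 4.5 (Rescaled Law).** For all $\alpha\in(0,1)$,
$$\mathcal L_\alpha(\hat\rho_N)\le C\big(N^{-2}+N^{-4}(1-\alpha)^{-1/2}\big).$$

The proof is in Appendix C. It first bounds the accumulated error under a Gaussian innovation with slightly larger variance, and then returns to $\gamma$ by a change of measure.

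## 5 Lower Bounds

### 5.1 Necessity of the Convex Order

We construct a search problem in the spirit of Weitzman's boxes [Wei79]. Opening a box costs a fee. Under the surrogate, the expected prize exceeds the fee. Under the Gaussian law, all boxes are empty with high probability, so the surrogate policy pays every fee and gains nothing.

**Proposition 5.1.** Let $w\sim\rho\in\mathcal D$, and suppose $E|w-t|-E|Z-t|\ge\delta$ for some $t\in\Re$ and $\delta\in(0,1]$. Put $\ell=\lceil8\delta^{-2}\log(8\delta^{-2})\rceil$. If an integer $q$ satisfies $1\le q\le\delta^{-2}$ and $4q\ell(1-\alpha)\le1$, then
$$\mathcal L_\alpha(\rho)\ge\delta\sqrt q/24 .$$

*Proof.* *The problem.* Let $n=q\ell$, so that $\alpha^n\ge3/4$. With $\mathbf e_i$ the coordinate vectors, take
$$\sigma^2=\frac2n,\quad U=\{0,\mathbf e_1,\dots,\mathbf e_n\},\quad R=\frac In,\quad \nu\equiv\Big(\frac12,\dots,\frac12\Big)',\quad x_0=\Big(0,\frac{2I}n\Big).$$
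Every control has control cost $1/4$, and the control $0$ leaves the state unchanged. The first use of $\mathbf e_i$ sets $m_i=w_k/\sqrt n$ and $P_{ii}=1/n$. A second use makes $P_{ii}<1/n$ permanently.

Let $\mathcal P$ be the finite set of diagonal matrices with diagonal entries in $\{1/n,2/n\}$. Partition the coordinates into $q$ boxes of size $\ell$. For $P\in\mathcal P$, call a box *untouched* if all its diagonal entries are $2/n$, and *complete* if all are $1/n$. Define the fee and the prizes by
$$y=\frac\delta{4\sqrt q},\qquad \Pi_j(m)=\frac1{\sqrt q}\Big(\frac1\ell\sum_{i\in\text{box }j}|\sqrt n\,m_i-t|-E|Z-t|-\frac\delta2\Big).$$
Each $\Pi_j$ is convex and $1$-Lipschitz, and $\Pi_j(0)<0$. For $P\in\mathcal P$, define the bonus
$$B(m,P)=y\cdot\#\{\text{untouched boxes}\}+\max\big\{0,\ \Pi_j(m):\ j\text{ complete}\big\},$$
and set $B=0$ for $P\notin\mathcal P$. Then $B$ is upper semicontinuous and convex in $m$, and
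$$0\le B\le\tfrac14+\|m\|\le1+\|m\|^2.$$
Finally, set
$$\psi=\tilde v-B,\qquad \tilde v(x)=1+\|m\|^2+(\operatorname{Var}\rho)\operatorname{tr}(P).$$
This problem belongs to $\mathcal C$. For every admissible control, $\tilde v(x_k)$ is a martingale under $\rho$ and a submartingale under $\gamma$. In particular, a $\rho$-optimal policy $\mu$ maximizes the mean bonus $(1-\alpha)E\sum_k\alpha^kB(x_k)$ under $\rho$.

*The surrogate policy keeps searching.* Consider a state with $P\in\mathcal P$, with $m_i=0$ at unmeasured coordinates, with $r\ge1$ untouched boxes, and with no positive prize in a complete box. If $\mu$ selected $0$ there, its mean bonus would be $ry$. Alternatively, one can complete an untouched box in $\ell$ steps and then stop. Under $\rho$, the prize of this box has mean at least $2y$, so the mean bonus is at least
$$(r-1)y+2y\alpha^\ell>ry.$$
Hence $\mu$ does not select $0$ at any such state.

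*Its Gaussian performance.* Realize the Gaussian trajectory of $\mu$ from $x_0$ by drawing independent standard normals $Z_1,\dots,Z_n$ in advance and using $Z_i$ at the first measurement of coordinate $i$. Let $V_j=\Pi_j\big((Z_1,\dots,Z_n)/\sqrt n\big)$. This is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, with mean $-2y$. Gaussian concentration [BLM13, Theorem 5.6] gives, for $z\ge0$,
$$\Pr(V_j>z)\le e^{-n(2y+z)^2/2}\le e^{-2ny^2}e^{-2nyz}.$$
Since $2ny^2=\ell\delta^2/8\ge\log(8q)>2$, it follows that
$$\Pr\big(\max_jV_j>0\big)\le\frac18,\qquad E\max_jV_j^+\le\frac1{16ny}\le\frac{qy}8 .$$

Suppose all $V_j\le0$. Then $\mu$ keeps measuring until no box is untouched or $P$ leaves $\mathcal P$. One of these events occurs within $n$ steps, and $B=0$ from then on. The Gaussian mean bonus of $\mu$ is therefore at most
$$(1-\alpha^n)qy+qy\Pr\big(\max_jV_j>0\big)+E\max_jV_j^+\le\frac{qy}2 .$$
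The constant control $0$ has mean bonus $qy$ and keeps $\tilde v$ constant. Thus
$$(1-\alpha)\big(J_{\mu,\gamma}(x_0)-J_\gamma^*(x_0)\big)\ge qy/2=\delta\sqrt q/8 .$$
Dividing by $v(x_0)=3$ completes the proof. ∎

### 5.2 A Scalar Example

The lower bound of order $N^{-2}$ needs neither a high dimension nor a long horizon.

**Proposition 5.2.** There is a scalar problem in $\mathcal C$, with continuous stage cost, that has the following property. If $\rho\in\mathcal D$ has an atom of mass $p$ in $[-2,2]$, then for every $\alpha$ and every $\rho$-optimal $\mu$,
$$(1-\alpha)\min\big\{\|J_\rho^*-J_\gamma^*\|_v,\ \|J_{\mu,\gamma}-J_\gamma^*\|_v\big\}\ge\alpha p^2/272 .$$

*Proof.* Take $\sigma=R=1$, $U=\{0,1\}$, and $\nu\equiv1/2$. Let
$$\chi(m)=\big((1-|m|)^+\big)^2,\qquad a(P)=\frac P{\sqrt{1+P}},\qquad \Phi_\rho(m,P)=E\chi\big(m+a(P)w\big),$$
and define
$$\psi(m,P)=\begin{cases}2,&P\le1/2,\\ 1+\chi(m),&2/3\le P\le1,\\ 1+\Phi_\gamma(m,P)+P-3,&2\le P\le4.\end{cases}$$
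Interpolate linearly in $P$ across the two gaps, and set $\psi(m,P)=\psi(m,4)$ for $P>4$. Since $0\le\psi\le3$ and $\chi(m)-m^2$ is concave, the problem belongs to $\mathcal C$.

The control $0$ freezes the state. The control $1$ sends $P$ to $P/(1+P)$, so it maps $[2,4]$ into $[2/3,1]$, and $[0,1]$ into $[0,1/2]$. As $\chi\le1$, stopping is optimal on $[2/3,1]$. Put $\Delta=\Phi_\rho-\Phi_\gamma$. For $P\in[2,4]$ we obtain
$$(1-\alpha)J_\rho^*=\tfrac14+\psi+\alpha\min\{0,\ \Delta-(P-3)\}, \tag{6}$$
where the two entries of the minimum correspond to the controls $0$ and $1$. For $\gamma$, the same formula holds with $\Delta=0$.

Let the atom be at $t$. Fix $P=3$, so that $a=3/2$, and take symmetric second differences in $m$ at $-3t/2$, with step $y=p/2$. The second difference of $\chi$ is at most $2y^2$ everywhere and equals $2y^2-4y$ at zero. Hence that of $\Phi_\rho$ is at most $2y^2-4py$. On the other hand, $\chi(m)+2|m|$ is convex, so $\partial_m^2\Phi_\gamma\ge-4\varphi(0)/a\ge-2$.

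The second difference of $\Delta$ is thus at most $4y^2-4py=-p^2$. Consequently, there is $\bar m\in[-7/2,7/2]$ such that $\Delta_0=\Delta(\bar m,3)$ satisfies $p^2/4\le|\Delta_0|\le1$.

On $[2,4]$, the function $a$ is $\frac12$-Lipschitz, so $\Delta$ is $2$-Lipschitz in $P$. Consider the state $x=(\bar m,\,3+\Delta_0/4)$. There the quantities $\Delta-(P-3)$ and $-(P-3)$ have opposite signs, and both have magnitude at least $|\Delta_0|/4$. By (6), the two models strictly prefer different controls. The per-stage cost error and policy loss at $x$ are both at least $\alpha|\Delta_0|/4\ge\alpha p^2/16$. Finally, $v(x)\le17$. ∎

### 5.3 Proof of Theorem 4.1

(a) Combine Propositions 4.2–4.4, using the zero-bias pair $(\bar Y,Z)$ in Proposition 4.3.

(b) Suppose $\rho\preceq\gamma$, and let $\epsilon=1-\operatorname{Var}\rho$. The coupling of Section 2.1 has $b=0$ and $s=\epsilon$. Reversing the pair shows that $D(\gamma,\rho)\le\sqrt\epsilon+\epsilon$. Proposition 4.3 then gives $\mathcal L(\rho)\le5(\sqrt\epsilon+2\epsilon)\le15\sqrt\epsilon$.

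Otherwise, Proposition 5.1 applies for some $t$ and $\delta$. Take $q=\lfloor\delta^{-2}\rfloor\ge\delta^{-2}/2$ and $\alpha$ close to one. This gives $\mathcal L(\rho)\ge1/(24\sqrt2)>1/34$.

(c) Chebyshev's inequality gives $\rho([-2,2])\ge3/4$. Apply Proposition 5.2 with $p\ge3/(4N)$.

(d) The upper bounds follow from Propositions 4.2, 4.4, and 4.5. The lower bound for $\mathcal E_\alpha(\hat\rho_N)$ follows from (c). The Gauss–Hermite nodes are at least $\pi/\sqrt{N+1/2}$ apart (Appendix B.2). Hence $\gamma_N$ has an atom of mass at least $c/\sqrt N$ in $[-2,2]$, and Proposition 5.2 applies.

It remains to bound $\mathcal L_\alpha(\hat\rho_N)$ from below. With probability at least $1/2$, the variable $Z$ is at distance at least $1/(2N)$ from any given $N$ points. Therefore
$$1-\varsigma_N^2=E(Z-\bar Y)^2\ge1/(8N^2).$$
Choose a midpoint $\beta$ of two consecutive nodes (3) with $|\beta|\le1/2$. Put $t=\beta/\varsigma_N$, which is bounded uniformly in $N$. Since $|z-\beta|$ is affine on every quantization cell,
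$$E|\bar Y/\varsigma_N-t|-E|Z-t|=E|Z/\varsigma_N-t|-E|Z-t|=\int_1^{1/\varsigma_N}2\varphi(t/z)\,dz\ge cN^{-2}.$$

Thus Proposition 5.1 applies with $\delta=cN^{-2}$, and $\ell$ is of order $N^4\log N$. Take
$$q=\Big\lfloor\min\Big\{\delta^{-2},\ \frac1{4\ell(1-\alpha)}\Big\}\Big\rfloor.$$
If $q\ge1$, the loss is at least $c\min\{1,N^{-4}((1-\alpha)\log N)^{-1/2}\}$. If $q=0$, this expression is at most $CN^{-2}$. In either case, combining with (c) gives the stated bound. ∎

## 6 Concluding Remarks

Matching the Gaussian variance preserves the weight $v$ exactly, but the DP theory needs only the inequality implied by (2). For a discrete innovation, matching the variance rules out convex order, and with it any vanishing policy guarantee that is uniform over $\mathcal C$ and $\alpha$. The centroid law gives up variance of order $N^{-2}$ and achieves the best possible order for both costs and policies.

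Our rates require Assumption 2.2, and they do not include errors from gridding states or controls. The problems in Proposition 5.1 have growing dimension and a nonquadratic, lower semicontinuous penalty. We have not determined whether convex order remains necessary in a fixed dimension, or for the quadratic costs of Example 2.1 alone.

## Appendix A: Proof of Proposition 3.1

(a), (b) By (2), $\|TJ-T\tilde J\|_v\le\alpha\|J-\tilde J\|_v$ for $J,\tilde J\in\mathcal B_+$. Also, $\|T0\|_v=c_g$. If $J$ is lower semicontinuous, so is $Q_J$, by Fatou's lemma. Since $Q_J\ge g$ and $\nu$ is continuous, the sublevel sets of $Q_J$ in $K\times U$ are compact for every compact $K\subset X$. For a function with this property, the infimum over $u$ is lower semicontinuous and is attained by a Borel selector [FKZ13].

The lower semicontinuous functions form a closed subset of $\mathcal B_+$, because $v$ is continuous. Hence $T$ has a fixed point $\bar J$ among them, and $\|\bar J\|_v\le c_g/(1-\alpha)$. The contraction inequality gives uniqueness in $\mathcal B_+$.

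For every admissible control,
$$\bar J(x_0)\le E\sum_{k<i}\alpha^kg(x_k,u_k)+\alpha^iE\bar J(x_i),$$
with equality for the selector of $Q_{\bar J}$. The last term tends to zero by (2). Thus $\bar J=J_\rho^*$, and the selector is optimal. Every optimal $\mu$ satisfies $J_\rho^*=J_{\mu,\rho}=T_\mu J_{\mu,\rho}\ge g(\cdot,\mu(\cdot))$, so it is proper.

(c) For VI, use $\|J_{k+1}-J_\rho^*\|_v\le\alpha\|J_k-J_\rho^*\|_v+\epsilon_k$.

For the second iteration we adapt the argument of [WLH26]. Induction with $g(\cdot,\mu^k(\cdot))\le TJ_k+\epsilon_kv$ shows that $\mu^k$ is proper and $J_{k+1}\in\mathcal B_+$. Suppose $T_{\mu^k}J_k\le J_k+\eta_kv$, as holds for $k=0$ with $\eta_0=\epsilon_0+\|TJ_0-J_0\|_v$. Monotonicity and (2) give
$$T_{\mu^k}^{i+1}J_k\le T_{\mu^k}^iJ_k+\alpha^i\eta_kv,\qquad i\ge0.$$
Hence $TJ_{k+1}\le J_{k+1}+\alpha\eta_kv$. We may therefore take $\eta_{k+1}=\alpha\eta_k+\epsilon_{k+1}$, so $\eta_k\to0$. Summing over $i$ yields
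$$J_\rho^*\le J_{\mu^k,\rho}\le J_k+\frac{\eta_k}{1-\alpha}v,\qquad J_{k+1}\le TJ_k+\Big(\epsilon_k+\frac{\alpha\eta_k}{1-\alpha}\Big)v .$$
The second relation gives $\|(J_{k+1}-J_\rho^*)^+\|_v\le\alpha\|(J_k-J_\rho^*)^+\|_v+o(1)$. Together with the first, this proves both limits. ∎

## Appendix B: Proof of Proposition 4.4

It suffices to consider large $N$, since each remaining value gives a finite constant.

### B.1 Quantizers with Regular Cells

Consider a sequence of quantizers with nodes $t_1<\dots<t_N$ and thresholds $-\infty=\beta_0<\dots<\beta_N=\infty$. Let $Y=t_i$ when $\beta_{i-1}<Z\le\beta_i$. Write $d_j=t_{j+1}-t_j$ and $\bar t_j=(t_j+t_{j+1})/2$.

Let $h=h(N)\to0$ and $r=\log(1/h)$. Call $t_i$ *central* if $|t_i|\le r$. We write $O_i(h^p)$ for a quantity bounded in magnitude by $Ch^p(1+|t_i|)^C$, uniformly in $N$ and $i$.

**Lemma 2.** Suppose that $EY^8$ is bounded, that $[-1,1]$ contains a node, and that $t_1,t_N$ are not central. Suppose also that, for each central $t_i$ and $j\in\{i-1,i\}$,
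$$h\le d_j=O_i(h),\qquad d_i-d_{i-1}=O_i(h^2),\qquad \beta_j-\bar t_j=O_i(h^2). \tag{7}$$
Then there is a variable $\tilde Y$ with the law of $Y$ such that
$$\|Y-Z\|_4+\|\tilde Y-Z\|_4=O(h),\qquad \|E\{Z\mid Y\}-Y\|_4+\|E\{\tilde Y\mid Z\}-Z\|_4=O(h^2).$$

*Proof.* At central nodes, $O_i(h)$ tends to zero uniformly. For large $N$, the interval $I$ between the extreme central nodes therefore contains $[1-r,r-1]$, and each threshold in (7) lies in $(t_j,t_{j+1})$. By the Cauchy–Schwarz inequality,
$$E\big\{(Y-Z)^4\,\mathbf 1_{Z\notin I}\big\}\le C\Pr(|Z|>r-1)^{1/2}=o(h^8). \tag{8}$$

The cell of a central node $t_i$ has length $O_i(h)$ and midpoint $t_i+O_i(h^2)$. On this cell, $\varphi$ varies by a factor $1+O_i(h)$. Hence $E\{Z\mid Y=t_i\}=t_i+O_i(h^2)$. The polynomial factors are integrable against $\gamma$, and the noncentral cells are covered by (8) and Jensen's inequality. This proves the claims about $Y$.

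To define $\tilde Y$, we use the randomized rounding of dual quantization [PW10], corrected so as to keep the law of $Y$. Set $\tilde Y=Y$ when $Z\notin I$. On an interval $[t_i,t_{i+1})\subset I$, let $l(z)=(z-t_i)/d_i$. Conditionally on $Z$ lying in this interval, put
$$A=\Pr(Y=t_{i+1}),\qquad B=E\,l(Z).$$
By (7), both are $\frac12+O_i(h)$. Define
$$p(z)=\begin{cases}\dfrac AB\,l(z),&A\le B,\\[2mm] 1-\dfrac{1-A}{1-B}\big(1-l(z)\big),&A>B.\end{cases}$$
Then $0\le p\le1$, the conditional mean of $p(Z)$ is $A$, and $p=l+O_i(h)$.

Let $\tilde Y=t_{i+1}$ with probability $p(Z)$, and $\tilde Y=t_i$ otherwise. Then $\tilde Y$ has the law of $Y$. On this interval, $|\tilde Y-Z|\le d_i$ and
$$E\{\tilde Y\mid Z\}-Z=d_i\big(p(Z)-l(Z)\big)=O_i(h^2).$$
Integrating and using (8) proves the remaining claims. ∎

For the nodes (3), take $h=\pi/(N+1)$ and $\beta_j=\bar t_j$. The first two derivatives of $\tan$ are $1+\tan^2$ and $2\tan(1+\tan^2)$, which gives (7). Also, $t_N=-t_1=\cot h>r$, some node lies in $[-1,1]$, and hence $|Y|\le2|Z|+1$. So Lemma 2 applies.

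Write $\bar Y=\zeta(Y)$, so that $\|\zeta(Y)-Y\|_4=\|\zeta(\tilde Y)-\tilde Y\|_4=O(h^2)$. The pairs $(\zeta(Y),Z)$ and $(Z,\zeta(\tilde Y))$ then have bias and spread $O(h^2)$, and the first has zero bias. This proves the claims for $\rho_N$. Since $1-\varsigma_N^2=E(Z-\bar Y)^2=O(h^2)$, replacing $\zeta$ by $\zeta/\varsigma_N$ proves the claim for $\hat\rho_N$.

### B.2 The Gauss–Hermite Law

In this subsection primes denote derivatives. Let $H$ be the monic degree-$N$ orthogonal polynomial for $\gamma$. We use the following classical facts [Sze75]. The nodes of $\gamma_N$ are the zeros of $H$, and their masses are $p_i=N!/H'(t_i)^2$. The function $y(t)=H(t)e^{-t^2/4}$ solves
$$y''+Qy=0,\qquad Q(t)=N+\tfrac12-\tfrac14t^2 .$$
Take $h=\pi/\sqrt{N+1/2}$, and define the thresholds by $\gamma((\beta_j,\infty))=\sum_{i>j}p_i$. Then $Y\sim\gamma_N$, and $EY^8=105$ for $N\ge5$.

*Spacing.* By Sturm's comparison theorem, all gaps are at least $h$. For large $N$, every subinterval of $[-4r,4r]$ of length $2h$ contains a node. Comparison with the minimum of $Q$ on a gap then gives
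$$d_{i-1},\,d_i=h\big(1+O(h^2(1+t_i^2))\big),\qquad |t_i|\le3r. \tag{9}$$
Of the hypotheses of Lemma 2, only the last condition in (7) remains to be checked.

*Masses.* The function $S=(y')^2+Qy^2$ satisfies $S'=Q'y^2$. Hence $|(\log S)'|\le|Q'|/Q=O(h^2|t|)$ on $[-3r,3r]$. At a node in this interval,
$$p_i=\frac{N!\,e^{-t_i^2/2}}{S(t_i)}=\frac{N!\,e^{-t_i^2/2}}{S(0)}\big(1+O(h^2t_i^2)\big).$$
Let $\hat p_i=\gamma((\bar t_{i-1},\bar t_i])$. By (9) and the midpoint rule, $\hat p_i=h\varphi(t_i)\big(1+O(h^2(1+t_i^2))\big)$. Thus, for some $A_N$ independent of $i$,
$$p_i=A_N\,\hat p_i\big(1+O(h^2(1+t_i^2))\big),\qquad |t_i|\le3r. \tag{10}$$

*Tails.* Put $k=\lceil r^2\rceil$, which is less than $N$ for large $N$. Moment matching gives $EY^{2k}=(2k-1)!!\le k^k$. Hence
$$\Pr(|Y|>3r)\le\big(k/(9r^2)\big)^k\le e^{-r^2}.$$
The Gaussian mass outside the cells in (10) is also at most $e^{-r^2}$, and $e^{-r^2}=o\big(h^2\varphi(r+1)\big)$. Summing (10) now shows that $A_N=1+O(h^2)$.

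*Thresholds.* For $0\le\bar t_j\le r+1$, summing (10) over $i>j$ gives
$$\big|\gamma((\beta_j,\infty))-\gamma((\bar t_j,\infty))\big|\le Ch^2\int_{\bar t_j}^\infty(1+z^2)\varphi(z)\,dz+2e^{-r^2}\le Ch^2(1+\bar t_j)\varphi(\bar t_j).$$
The right side is $o(h\varphi(\bar t_j))$, and $\varphi\ge\varphi(\bar t_j)/2$ within distance $h$ of $\bar t_j$. Therefore $|\beta_j-\bar t_j|\le Ch^2(1+\bar t_j)$. Negative midpoints follow by symmetry.

By Lemma 2, the pairs $(Y,Z)$ and $(Z,\tilde Y)$ have bias and spread $O(h^2)=O(N^{-1})$. ∎

## Appendix C: Proof of Proposition 4.5

Fix a problem in $\mathcal C$ and a $\hat\rho_N$-optimal policy $\mu$. Let
$$\delta=N^{-2},\qquad \kappa=\frac2{\varsigma_N}-1=1+O(\delta),\qquad j=(1-\alpha)J_{\hat\rho_N}^*\le4v,\qquad w\sim\hat\rho_N .$$
For a state $x=(m,P)$, write $x[t]=f(x,\mu(x),t)=(m+at,P^+)$.

*Step 1: a nonnegative bound on the one-step error.* By Lemma 1, the function $F(t)=j(x[t])-\|a\|^2t^2$ is concave. Define
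$$G(x)=EF(w)-EF(\kappa Z)=Ej(x[w])-Ej(x[\kappa Z])+(\kappa^2-1)\|a\|^2. \tag{11}$$
Jensen's inequality gives $EF(Z/\varsigma_N)\le EF(w)$. The map $t\mapsto EF(tZ)$ is concave and even, hence nonincreasing for $t\ge0$. Since $1/\varsigma_N$ is the midpoint of $1$ and $\kappa$, we obtain
$$G(x)\ge0,\qquad \Gamma(x)=EF(Z)-EF(w)\le G(x),$$
where $\Gamma$ is the one-step error in (5).

*Step 2: a potential for the innovation $\kappa Z$.* For $0<\eta\le\delta$, define the Moreau-type envelope
$$K(x)=\inf_{z\in\Re^n}\Big[(1+2\eta)j(m,P)-j(m+z,P)+\frac{\|z\|^2}\eta\Big]. \tag{12}$$
Lemma 1 gives $j(m+z,P)\le(\sqrt{j(m,P)}+\|z\|)^2$. Since $\eta\le1/2$, the bracket in (12) is nonnegative, and the same holds with $g(\cdot,u)$ in place of $j$. Taking $z=0$ shows that $0\le K\le8\eta v$. The function $K$ is Borel, because continuity in $m$ allows the infimum to be restricted to rational $z$.

Use Bellman's equation at $x$, and the possibly suboptimal control $\mu(x)$ at $(m+z,P)$. After dropping the nonnegative stage-cost bracket, we find that the bracket in (12) is at least
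$$\alpha\Big[(1+2\eta)Ej(x[w])-Ej(m+z+aw,P^+)+\frac{\|z\|^2}\eta\Big].$$
By Proposition 4.4, we can choose a pair $(Z,w)$ with bias and spread $O(\delta)$. Put $\tilde z=z+a\big(E\{w\mid Z\}-\kappa Z\big)$. The added term is centered, so $E\|\tilde z\|^2\le\|z\|^2+C\delta^2\|a\|^2$. Lemma 1, applied conditionally on $Z$, and then (12) give
$$\begin{aligned}Ej(m+z+aw,P^+)&\le Ej(m+a\kappa Z+\tilde z,P^+)+C\delta\|a\|^2\\ &\le(1+2\eta)Ej(x[\kappa Z])-EK(x[\kappa Z])+\frac{E\|\tilde z\|^2}\eta+C\delta\|a\|^2 .\end{aligned}$$
Combining these bounds with (11), and using $G\ge0$ and $\delta\le\delta^2/\eta$, we get
$$K(x)\ge\alpha\big[G(x)+EK(x[\kappa Z])\big]-C\delta^2\|a\|^2/\eta .$$
Hence $S=K+\eta v$ satisfies $\eta v\le S\le9\eta v$ and
$$\alpha ES(x[\kappa Z])\le S(x)-\alpha G(x)+e(x),\qquad e(x)=C\delta^2\|a\|^2/\eta. \tag{13}$$

*Step 3: change of measure.* Let $\varphi_\kappa$ be the density of $\kappa Z$. Then $\varphi^2/\varphi_\kappa$ equals $\vartheta^2$ times a centered Gaussian density of variance $\kappa^2/(2\kappa^2-1)\le1$, where
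$$\vartheta^4=\frac{\kappa^4}{2\kappa^2-1}=1+\frac{(\kappa^2-1)^2}{2\kappa^2-1}=1+O(\delta^2).$$
Set $W=\sqrt{\eta Sv}$, so that $0\le W\le3\eta v$. The Cauchy–Schwarz inequality and (2) give
$$EW(x[Z])\le\vartheta\sqrt{\eta\,v(x)\,ES(x[\kappa Z])}.$$
Now use (13), the inequality $\alpha^2\le\alpha$, and the tangent bound for the square root. Since $1/3\le\sqrt{\eta v/S}\le1$,
$$\frac\alpha\vartheta\,EW(x[Z])\le\sqrt{\eta v\,(S-\alpha G+e)}\le W+\frac e2-\frac{\alpha G}6 .$$
Consequently,
$$\frac{\alpha G(x)}6\le W(x)-\alpha EW(x[Z])+C\delta^2\eta\,v(x)+\frac{e(x)}2 .$$

Sum this inequality with weights $\alpha^k$ along the Gaussian trajectory of $\mu$. The terms in $W$ telescope, and (2) gives
$$\sum_k\alpha^{k+1}EG(x_k)\le C\Big(\eta+\frac{\eta\delta^2}{1-\alpha}+\frac{\delta^2}\eta\Big)v(x_0).$$
Choose $\eta=\delta\big(1+\delta^2/(1-\alpha)\big)^{-1/2}$. The right side is then at most $C\big(\delta+\delta^2/\sqrt{1-\alpha}\big)v(x_0)$, and by Step 1 it bounds (5). Finally, Propositions 4.2 and 4.4 give $j-(1-\alpha)J_\gamma^*\le C\delta v$. ∎

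## References

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BMNO24] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813.

[FKZ13] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk. Berge's theorem for noncompact image sets. *J. Math. Anal. Appl.* 397, 2013.

[GRST17] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273, 2017.

[JM26] A. Javeed and J. Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632.

[KN89] N. M. Kiefer and Y. Nyarko. Optimal control of an unknown linear process with learning. *Int. Econ. Rev.* 30, 1989.

[KPR08] D. Kuhn, P. Parpas, and B. Rustem. Bound-based decision rules in multistage stochastic programming. *Kybernetika* 44, 2008.

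[KSG22] Y. Kazashi, Y. Suzuki, and T. Goda. Sub-optimality of Gauss–Hermite quadrature and optimality of the trapezoidal rule for functions with finite smoothness. arXiv:2202.11420.

[Kuh08] D. Kuhn. Aggregation and discretization in multistage stochastic programming. *Math. Program.* 113, 2008.

[LMP19] V. Lemaire, T. Montes, and G. Pagès. New weak error bounds and expansions for optimal quantization. arXiv:1903.10330.

[Pre72] E. C. Prescott. The multi-period control problem under uncertainty. *Econometrica* 40, 1972.

[PW10] G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. arXiv:1010.4642.

[SS07] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

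[Wei79] M. L. Weitzman. Optimal search for the best alternative. *Econometrica* 47, 1979.

[WJH26] Y. Wang, Y. Ju, and H. Hjalmarsson. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034.

[WLH26] Y. Wang, Y. Li, and H. Hjalmarsson. Dynamic programming for a linear-Gaussian dual control problem. arXiv:2610.18630.

[Yee18] J. Yee. Value iteration for approximate dynamic programming under convexity. arXiv:1802.07243.

[ZSY24] Y. Zhou, Y. Song, and S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.
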